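# Weibull Deterioration Ages Under Stationary Independent Increments Exist Exactly for Shapes Between One and Two

Claude

*Autonomous unpublished manuscript*

*This article studies whether the age at which deterioration passes a fixed threshold can follow a Weibull law when damage has stationary, independent, nonnegative increments. This is shown to be possible if and only if the Weibull shape parameter lies in $[1,2]$. For shapes in $(1,2]$ the damage process is unique in law, and it is constructed from a Wright function. Moreover, the ages at two different thresholds cannot both be Weibull unless they are equal and exponential. Under a Weibull-type tail condition with exponent greater than one, the law of the age at one threshold determines the laws at all lower thresholds. Consequences are given for discrete inspection ages and for deterministic changes of time scale.*

**Keywords** Cumulative damage; First-passage time; Pavement deterioration; Subordinator; Weibull distribution; Wright function.

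## 1. Introduction

Pavement cracking can be described through the ages at which a section passes given thresholds, or through the way damage accumulates. The survival data analysis method (SDAM), which Senga Kiessé et al. (2014) compare with a logistic mixed model and a discrete kernel regression, takes the first view. It fits a Weibull law separately at thresholds spaced by 5%. The second view commonly leads to processes with stationary independent increments, such as the gamma process (van Noortwijk, 2009). It is natural to ask whether such a process can produce the Weibull ages that the SDAM assumes, even at one threshold.

The closest result is due to Esary et al. (1973), who showed that the passage ages of these processes have an increasing hazard rate average. This excludes Weibull shapes below one and leaves every larger shape open. Abdel-Hameed (1984) obtained ageing properties for random thresholds, and Kumar and Nane (2018) showed that several such passage laws are not infinitely divisible. Work on inverse first-passage problems usually fixes the process and adjusts the boundary, or the initial law and the clock (Davis and Pistorius, 2015). To our knowledge, the question with a fixed threshold and an unknown process has not been settled for any shape above one.

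In this article, we settle it for all shapes. A process exists exactly when the shape lies in $[1,2]$, so the exponential and Rayleigh laws are the two extreme cases. For shapes in $(1,2]$ the process is unique, and its jump sizes fill the interval between zero and the threshold. It follows that no second threshold can then have a Weibull age. The proofs rest on an asymptotic identity between the passage law, the Laplace exponent and the exponential integral.

The two models are recalled in Sec. 2. Section 3 establishes the identity, an identification theorem and the characterization (Theorem 3.2). Section 4 treats several thresholds and discrete ages, and Sec. 5 discusses the scope of the results.

## 2. Deterioration Models

In this section, we fix the notation for the two descriptions.

### 2.1. *Survival Data Analysis Method*

Let $D_t$ be the deterioration of a section at age $t$, and let $T_\tau=\inf\{t:D_t>\tau\}$ for a threshold $\tau>0$. The SDAM assumes that

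$$\Pr(T_\tau>t)=\exp(-\lambda t^\alpha),\qquad t\ge0, \tag{1}$$

where the shape $\alpha>0$ and the parameter $\lambda>0$ may depend on $\tau$. Capping $D_t$ at 100% does not affect lower thresholds, so we ignore the cap.

### 2.2. *Cumulative Damage Model*

A *subordinator* is a right-continuous process with $D_0=0$ and stationary, independent, nonnegative increments. It satisfies $\mathbb E(e^{-zD_t})=e^{-t\Phi(z)}$, where

$$\Phi(z)=dz+\int_{(0,\infty)}(1-e^{-zx})\,\nu(dx),\qquad \operatorname{Re}z\ge0.$$

Here $d\ge0$ is the drift and $\nu$ is the Lévy measure, which may be any measure with $\int\min(1,x)\,\nu(dx)<\infty$. We write $\bar\nu(x)=\nu((x,\infty))$.

The equality $\Pr(T_\tau>t)=\Pr(D_t\le\tau)$ holds for all but countably many $t$, and for all $t$ when either side is continuous. Markov's inequality gives

$$\Pr(D_t\le x)\le\exp\{zx-t\Phi(z)\},\qquad z>0. \tag{2}$$

We also use two facts from Sato (1999, Corollary 8.9 and Theorem 27.4). The first is

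$$\lim_{t\to0}t^{-1}\Pr(D_t>x)=\bar\nu(x)\qquad\text{if }x>0\text{ and }\nu(\{x\})=0. \tag{3}$$

The second is that $D_t$, $t>0$, has no atoms when $\nu$ is infinite.

## 3. Weibull Ages in the Cumulative Damage Model

Replacing $D_t$ by $\tau^{-1}D_{t\lambda^{-1/\alpha}}$, we take $\tau=\lambda=1$ in the proofs. Until Sec. 3.5, we assume $\alpha>1$.

### 3.1. *Notation and Analytic Tools*

Put

$$\rho=1/\alpha,\qquad\gamma=1-\rho,\qquad c=\gamma^{-\gamma}\rho^{-\rho},\qquad\omega=e^{2\pi i\rho},$$

so that $\sup_{t>0}(ut-t^\alpha)=(u/c)^{1/\gamma}$ for $u>0$. Define

$$G_D(u)=\int_0^\infty\frac{e^{ut}-1}{t}\Pr(D_t\le1)\,dt,\qquad G(u)=\int_0^\infty\frac{e^{ut}-1}{t}e^{-t^\alpha}dt=\sum_{j\ge1}\frac{\rho\,\Gamma(j\rho)}{j!}u^j.$$

The function $G$ is entire of order $1/\gamma$, and (1) is equivalent to $G_D=G$.

Let $\mathbb H$ be the open upper half-plane and $C_E$ Euler's constant. We use the following branch of the exponential integral (Olver et al., 2010, Chap. 6):

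$$\mathcal E(z)=\operatorname{Ei}(z)-i\pi=C_E+\log z-i\pi+\int_0^1\frac{e^{zv}-1}{v}\,dv. \tag{4}$$

It satisfies $\mathcal E'(z)=e^z/z$. On $\mathbb H$, it equals $e^zI(z)$ with $I(z)=\int_0^\infty e^{-v}(z-v)^{-1}dv$. Uniformly in $-\pi/4\le\arg z<\pi$, we have $\mathcal E(z)\sim e^z/z$. Thus, for large $|z|$ in this sector, $\mathcal E$ has an analytic logarithm

$$\eta(z)=z-\log z+o(1). \tag{5}$$

Next, let $W(v)=\sum_{j\ge0}v^j/\{j!\,\Gamma(1-j\rho)\}$. The reflection formula for the gamma function gives

$$F(u):=G(u)-G(\omega u)-2\pi i\rho=-2\pi i\rho\,W(-e^{-i\pi\gamma}u). \tag{6}$$

We need a theorem of Wright (1940), also stated in Gorenflo et al. (1999, Theorem 2.1.3). For each $\epsilon>0$, uniformly in $|\arg y|\le\min(3\pi\gamma/2,\pi)-\epsilon$,

$$W(-y)=(2\pi\rho Y)^{-1/2}e^{-Y}\{1+O(1/|Y|)\},\qquad Y=(y/c)^{1/\gamma}\to\infty.$$

Take $u=cw^\gamma$ and $Y=e^{-i\pi}w$, with powers read on the Riemann surface of the logarithm. There is then $\epsilon_0>0$ such that, for large $|w|$ with $-\epsilon_0\le\arg w\le2\pi+\epsilon_0$, we have $F(cw^\gamma)=e^{\ell(w)}$ with

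$$\ell(w)=w-\tfrac12\log w+\tfrac12\log(2\pi\rho)+O(1/|w|),\qquad\ell'(w)=1+O(1/|w|). \tag{7}$$

The second estimate follows from the first by Cauchy's inequality, after reducing $\epsilon_0$.

Finally, we refer to the following form of the Phragmén–Lindelöf principle as (PL). Let a function be analytic on a closed sector of opening $\theta$, outside a bounded set, and of order less than $\pi/\theta$. If it is $O(|z|^N)$ on both sides of the sector, then it is $O(|z|^N)$ throughout.

### 3.2. *Identification From One Threshold*

Consider the condition

$$\Phi(z)\sim cz^\gamma\qquad\text{as }z\to+\infty. \tag{8}$$

The first lemma is an exponential Tauberian statement of a classical kind (Bingham et al., 1987, Sec. 4.12).

**Lemma 3.1.** *If $-\log\Pr(T_1>t)\sim t^\alpha$ as $t\to\infty$, then (8) holds. Under (8), the drift is zero, $\Phi(z)\sim cz^\gamma$ uniformly in $\operatorname{Re}z\ge0$, and $G_D$ is entire of order at most $1/\gamma$.*

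*Proof.* By Laplace's method, $L(u)=\log\mathbb E(e^{uT_1})\sim(u/c)^{1/\gamma}$. The martingale $e^{t\Phi(z)-zD_t}$ stopped at $T_1$ is dominated by the integrable variable $e^{T_1\Phi(z)}$. Since $D_{T_1}\ge1$, optional stopping gives $z\le L(\Phi(z))$. On the other hand, (2) gives

$$L\{(1-\epsilon)\Phi(z)\}\le z+\log(1/\epsilon),\qquad0<\epsilon<1.$$

These two inequalities imply (8).

Now assume (8), which forces $d=0$. As $r\to\infty$, the variables $rD_{r^{-\gamma}}$ converge in law to a variable with Laplace transform $\exp(-cz^\gamma)$. Their transforms, and the continuous logarithms of these, converge locally uniformly on $\operatorname{Re}z\ge0$. Thus $r^{-\gamma}\Phi(rz)\to cz^\gamma$ locally uniformly there, and taking $|z|=1$ gives the uniform equivalence.

Lastly, choose $z>0$ with $\Phi(z)=|u|+1$ in (2). This gives $|G_D'(u)|\le e^z$ with $z=O(|u|^{1/\gamma})$. □

The next lemma contains the identity on which the remaining proofs rest.

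**Lemma 3.2.** *Assume (8), and let $|u|$ be large.*

*(a) If $|\arg u|\le\pi\gamma/3$, the equation $\Phi(z)=u$ has exactly one root $\psi(u)$ in $\operatorname{Re}z\ge0$. Moreover, $\psi(u)\sim(u/c)^{1/\gamma}$ and*

$$G_D(u)=\mathcal E(\psi(u))+O(|u|). \tag{9}$$

*(b) If $3\pi\gamma/4\le|\arg u|\le\pi$, then $G_D(u)=O(|u|)$ and $G(u)=O(|u|)$.*

*Proof.* Firstly, we locate the roots. In case (a), write $u=cr^\gamma e^{i\gamma\theta}$ with $|\theta|\le\pi/3$, and $z=r\zeta$. By Lemma 3.1, there is no root with $|\zeta|\ge2$, while $\Phi(r\zeta)/(cr^\gamma)\to\zeta^\gamma$ uniformly for $|\zeta|\le2$. Rouché's theorem gives a single root, which is simple and has $\zeta=e^{i\theta}+o(1)$. In particular, $\psi$ is analytic. In case (b) there is no root, because $|\arg\Phi(z)|\le\pi\gamma/2+o(1)$ for large $|z|$.

Secondly, let $V(x)=\int_0^\infty e^{ut}\Pr(D_t\le x)\,dt$, and choose $b>1$ with $\Phi(b)>|u|$. The Laplace transform of $V$ converges absolutely for $\operatorname{Re}z\ge b$ and equals $1/[z\{\Phi(z)-u\}]$. This is $O(|z|^{-1-\gamma})$ and $V$ is right-continuous, so inversion yields

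$$G_D'(u)=V(1)=\frac1{2\pi i}\int_{\operatorname{Re}z=b}\frac{e^z\,dz}{z\{\Phi(z)-u\}}.$$

Move the line to $\operatorname{Re}z=1$. At the two ends of this line, $\arg\Phi(z)\to\pm\pi\gamma/2$. Hence, in both cases, $|\Phi(z)-u|\ge\delta|z|^\gamma$ on the line, with $\delta>0$ independent of the large number $u$. The new integral is therefore $O(1)$.

In case (b) no pole is crossed. In case (a) the residue is $e^{\psi(u)}\psi'(u)/\psi(u)$, which is the derivative of $\mathcal E(\psi(u))$. Integrating along rays proves the claims on $G_D$.

Thirdly, let $3\pi\gamma/4\le\arg u\le\pi$. In $G'(u)=\int_0^\infty e^{ut-t^\alpha}dt$, rotate the path to $\arg t=\max(0,\pi/2-3\pi\gamma/4)$, which is less than $\pi\rho/2$. Then $\operatorname{Re}(ut)\le0$, so $G'(u)=O(1)$. Conjugation covers negative arguments. □

**Theorem 3.1.** *Suppose that two subordinators give the same law to $T_\tau$, and that $-\log\Pr(T_\tau>t)\sim\lambda t^\alpha$ as $t\to\infty$, with $\lambda>0$ and $\alpha>1$. Then both drifts vanish and the two tails $\bar\nu$ agree on $(0,\tau)$. Consequently, they give the same law to $T_{\tau'}$ for every $\tau'<\tau$.*

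*Proof.* Index the two processes by 1 and 2. Lemma 3.1 applies to both, and (9) gives $\mathcal E(\psi_1(u))-\mathcal E(\psi_2(u))=O(u)$ as $u\to+\infty$.

Fix $b\in(0,1)$. Since $\mathcal E'(z)=e^z/z$ and $\psi_1\sim\psi_2$, we obtain $\psi_1(u)-\psi_2(u)=O(e^{-b\psi_1(u)})$. Take $u=\Phi_1(z)$ and put $g=\bar\nu_1-\bar\nu_2$. As $\Phi_2'$ is bounded on $[1,\infty)$,

$$z\int_0^\infty e^{-zx}g(x)\,dx=\Phi_1(z)-\Phi_2(z)=\Phi_2(\psi_2(u))-\Phi_2(\psi_1(u))=O(e^{-bz}).$$

What remains is a form of the theorem on bounded moments (Mikusiński, 1951). The entire function $\int_0^be^{z(b-x)}g(x)\,dx$ has exponential type. It is bounded on the positive axis and on $\operatorname{Re}z\le0$. By (PL) in the two remaining quadrants it is constant, and its limit at $-\infty$ is zero. Thus $g=0$ on $(0,b)$, by right-continuity.

The last claim follows because the law of $T_{\tau'}$ depends only on $d$ and on $\bar\nu$ restricted to $(0,\tau']$. □

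**Remark 3.1.** The tail condition holds with $\alpha=2$ for the inverse Gaussian process. Some condition is needed: all compound Poisson processes with a given rate and with jumps in $(\tau/2,\tau]$ give the same law to $T_\tau$.

### 3.3. *Shapes Greater Than Two*

**Proposition 3.1.** *If $\alpha>2$, no subordinator satisfies (1).*

*Proof.* Suppose that one does. Then (8) holds, $d=0$, $\nu\ne0$ and $G_D=G$. Two jumps larger than $1/2$ suffice to pass the threshold, while $\Pr(D_t>1)=o(t^2)$ as $t\to0$. Hence $\bar\nu(1/2)=0$. It follows that $\Phi$ is entire and

$$|\Phi(z)|\le C|z|\exp\{\tfrac12\max(0,-\operatorname{Re}z)\}. \tag{10}$$

We shall approximate $\Phi$ by a function of polynomial growth, with an error too small to be compatible with (10).

Firstly, let $k=\lceil\alpha/4\rceil$ and

$$F_*(u)=\sum_{j=0}^{k-1}F(\omega^ju)=G(u)-G(\omega^ku)-2\pi ik\rho.$$

We have $\pi/2\le2\pi k\rho\le\pi$, and $G'$ is bounded on the left half-plane. Therefore $F_*(u)=G(u)+O(u)$ as $u\to+\infty$.

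For $u=cw^\gamma$, the $j$th term is $\exp\ell(e^{i\theta_j}w)$ with $\theta_j=2\pi j/(\alpha-1)$. Terms with $j\ge1$ occur only if $\alpha>4$, and then $0<\theta_j<2\pi/3$. Since

$$\operatorname{Re}(e^{i\theta_j}w)-\operatorname{Re}w=-2|w|\sin(\theta_j/2)\sin(\arg w+\theta_j/2),$$

they are exponentially smaller than the term $j=0$ on $-3\epsilon\le\arg w\le\pi/2+3\epsilon$, for a small $\epsilon>0$. Thus $F_*(cw^\gamma)=e^{\ell_*(w)}$, where $\ell_*$ satisfies (7) on $-2\epsilon\le\arg w\le\pi/2+2\epsilon$.

Secondly, let $|z|$ be large with $-\epsilon\le\arg z\le\pi/2+\epsilon$. On the disc $|w-z|\le\log|z|$,

$$\ell_*(w)-\eta(z)=w-z+\tfrac12\log|z|+O(1).$$

By Rouché's theorem, this function has one simple zero $w_*(z)$ in the disc. So $\Phi_*(z)=c\,w_*(z)^\gamma$ is analytic and is $O(|z|^\gamma)$.

For real $z\to+\infty$, put $w_1=\{\Phi(z)/c\}^{1/\gamma}$, so that $w_1\sim z$. By (9),

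$$e^{\ell_*(w_1)}=F_*(\Phi(z))=\mathcal E(z)+O(z).$$

The imaginary parts of $\ell_*(w_1)$ and $\eta(z)$ both tend to zero. Hence $\ell_*(w_1)-\ell_*(w_*(z))=O(z^2e^{-z})$. As $\ell_*'\to1$, we conclude that

$$\Phi(z)-\Phi_*(z)=O(z^2e^{-z}),\qquad z\to+\infty. \tag{11}$$

Thirdly, put $\kappa=\frac12\tan\epsilon$ and consider $e^{(1-i\kappa)z}\{\Phi(z)-\Phi_*(z)\}$. It is $O(|z|^2)$ on the positive axis by (11), and on the ray $\arg z=\pi/2+\epsilon$ by (10). By (PL), it is $O(|z|^2)$ between them.

The ray $\arg z=\pi/2+\arctan\kappa$ lies in this sector, and $|e^{(1-i\kappa)z}|=1$ on it. Hence $\Phi(z)=O(|z|^2)$ on this ray and on its conjugate. These two rays bound a sector of opening less than $\pi$ around the negative axis, so (PL) gives $\Phi(-r)=O(r^2)$ as $r\to+\infty$. But $-\Phi(-r)=\int(e^{rx}-1)\,\nu(dx)$ grows exponentially, a contradiction. □

### 3.4. *Shapes Between One and Two*

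Here $1<\alpha\le2$, so $\gamma\le1/2$. Relation (9) suggests solving $F(\varphi(z))=\mathcal E(z)$ exactly. We show that a solution maps $\mathbb H$ into itself. As in the theory of complete Bernstein functions (Schilling et al., 2012), this property supplies a positive measure, from which we build $\nu$.

**Lemma 3.3.** *For $u\ge0$,*

$$\operatorname{Im}F(u)=\operatorname{Im}F(e^{2\pi i\gamma}u)=-\pi-\Delta(u),$$

*where $\Delta(u)\ge0$, and $\Delta(u)=O(u^{-p})$ as $u\to\infty$ for every $p<\alpha$.*

*Proof.* Since $e^{2\pi i\gamma}=\bar\omega$, formula (6) gives $F(\bar\omega u)=-\overline{F(u)}$, whence the first equality. Put $\beta=2\rho-1\in[0,\rho)$. Then $\bar\omega=-e^{-i\pi\beta}$ and

$$\Delta(u)=\pi\beta-\operatorname{Im}G(\bar\omega u).$$

This vanishes when $\beta=0$, so assume $\beta>0$.

Let $M(v)=\int_0^\infty\alpha t^{\alpha-1}e^{-t^\alpha-vt}dt$. Integration by parts gives $vG'(v)=M(-v)-1$, and thus

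$$-u\Delta'(u)=\operatorname{Im}M(e^{-i\pi\beta}u).$$

We have $\pi\beta<\pi/2+\pi\rho/2$. For $|\arg v|\le\pi\beta$, the path defining $M(v)$ can therefore be rotated by less than $\pi\rho/2$ so that $|\arg(vt)|\le\pi/2-\delta$, with a fixed $\delta>0$. This shows that $M(v)=O(|v|^{-\alpha})$ in that sector.

For $0<\operatorname{Re}s<\alpha$, the Mellin transform of $M$ is $\Gamma(s)\Gamma(1-\rho s)$. Rotating its path by $\pm\pi\beta$ gives

$$-\int_0^\infty u^s\Delta'(u)\,du=\sin(\pi\beta s)\,\Gamma(s)\Gamma(1-\rho s)=\pi\beta\,\frac{\Gamma(1+s)}{\Gamma(1+\beta s)}\,\frac{\Gamma(1-\rho s)}{\Gamma(1-\beta s)}.$$

A standard positive stable variable $Z_a$, $0<a<1$, has moments $\mathbb E(Z_a^q)=\Gamma(1-q/a)/\Gamma(1-q)$ for $\operatorname{Re}q<a$. The right side is therefore $\pi\beta\,\mathbb E(Z^s)$, where $Z=(Z_{\beta/\rho}/Z_\beta)^\beta$ and the two stable variables are independent.

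Uniqueness of Mellin transforms and $\Delta(0)=\pi\beta$ now give $\Delta(u)=\pi\beta\Pr(Z>u)$. Markov's inequality completes the proof. □

**Lemma 3.4.** *There is an analytic map $\varphi:\mathbb H\to\mathbb H$ such that $F(\varphi(z))=\mathcal E(z)$, and $\varphi(z)\sim cz^\gamma$ uniformly as $|z|\to\infty$.*

*Proof.* Let $\Sigma=\{0\le\arg w\le2\pi\}$ be the plane slit along $[0,\infty)$, including the origin and the two edges of the slit. Put $f(w)=F(cw^\gamma)$.

Firstly, $f$ has no zero on $\Sigma$. On the edges, $\operatorname{Im}f\le-\pi$ by Lemma 3.3, so we may take $\arg f\in(-\pi,0)$ there. By (7), this argument tends to $0$ at the far end of the upper edge and to $-\pi$ at the far end of the lower edge.

Follow the boundary of $\Sigma\cap\{|w|\le R\}$ in the positive direction. By (7), the argument of $f$ changes by $-\pi+o(1)$ along the circle. It changes by $\pi+o(1)$ along the two edges. The total is zero for large $R$, which proves the claim.

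Hence $\ell$ extends to a logarithm of $f$ on all of $\Sigma$. On the edges it is the principal logarithm, so its values there lie in the closed convex set

$$\Omega=\{\zeta:-\pi<\operatorname{Im}\zeta<0,\ \operatorname{Im}e^\zeta\le-\pi\}=\{x+iy:-\pi<y<0,\ x\ge\log(\pi/|\sin y|)\}.$$

Secondly, fix $\zeta\notin\Omega$ and follow $\ell-\zeta$ along the same contour. Its argument changes by $2\pi+o(1)$ along the circle. Along the edges, convexity keeps $\ell-\zeta$ in an open half-plane whose boundary contains $0$. Its directions at both endpoints tend to the positive real direction, so the change along the edges is $o(1)$. Thus $\ell(w)=\zeta$ has exactly one root, which is simple and interior to $\Sigma$. This defines an analytic inverse $\ell^{-1}$ on $\mathbb C\setminus\Omega$.

Thirdly, $\operatorname{Im}I<0$ on $\mathbb H$. So $\eta(z)=z+\log I(z)$, with the principal logarithm, extends (5) to all of $\mathbb H$. This function avoids $\Omega$. Indeed, if $\operatorname{Im}z\ge\pi$, then $\operatorname{Im}\eta(z)>0$. If $z=x+iy$ with $0<y<\pi$, then (4) gives

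$$\operatorname{Im}e^{\eta(z)}=-\pi+\arg z+\int_0^1e^{xv}\,\frac{\sin(yv)}v\,dv>-\pi.$$

We may therefore set $w(z)=\ell^{-1}(\eta(z))$ and $\varphi(z)=c\,w(z)^\gamma$. Then $F(\varphi)=\mathcal E$ and $0<\arg\varphi<2\pi\gamma\le\pi$.

Finally, $\ell$ is bounded on bounded sets, so $w(z)\to\infty$ as $z\to\infty$. By (5) and (7), $w(z)=z+O(\log|z|)$. The continuous function $\arg w(z)-\arg z$ is then within $o(1)$ of $2\pi\mathbb Z$, and it tends to zero along the imaginary axis. It thus tends to zero uniformly, which gives $\varphi(z)\sim cz^\gamma$. □

Since $\varphi(iy)=o(y)$, the Nevanlinna representation of $\varphi$ has no linear term:

$$\varphi(z)=a+\int_{\mathbb R}\left(\frac1{s-z}-\frac s{1+s^2}\right)\mu(ds). \tag{12}$$

Here $a$ is real, and $\mu$ is a nonzero positive measure with $\int(1+s^2)^{-1}\mu(ds)<\infty$. Define

$$n_\alpha(x)=\int_{\mathbb R}e^{sx}\,\mu(ds),\qquad0<x<1. \tag{13}$$

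**Proposition 3.2.** *For $1<\alpha\le2$, the measure $n_\alpha(x)\,dx$ on $(0,1)$ is a Lévy measure. The corresponding subordinator with zero drift satisfies $\Pr(T_1>t)=e^{-t^\alpha}$ for all $t\ge0$.*

*Proof.* Firstly, we show that

$$\int_{\mathbb R}\frac{e^s}{1+|s|}\,\mu(ds)<\infty. \tag{14}$$

Only large positive $s$ matters. Near each such point $\varphi$ is bounded, so $\mu$ has the density $\pi^{-1}\operatorname{Im}\varphi(s+i0)$, the limit existing almost everywhere.

At a point where it exists, write $w=w(s+i0)=x+iy$. We have $x\sim s$, $y\ge0$, $\arg w=o(1)$ and $\ell(w)=\eta(s)$. Taking imaginary parts in (5) and (7) gives $y=o(1)$. Hence, on the segment from $x$ to $w$,

$$f'=\ell'f=\{1+o(1)\}f(w)=\{1+o(1)\}e^s/s.$$

Since $\operatorname{Im}f(w)=\operatorname{Im}\mathcal E(s)=-\pi$, Lemma 3.3 gives

$$\Delta(cx^\gamma)=\operatorname{Im}\{f(w)-f(x)\}=\{1+o(1)\}\,ye^s/s.$$

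For $1<p<\alpha$, it follows that $\operatorname{Im}\varphi(s+i0)=O(s^{\gamma-1}y)=O(s^{-\gamma(p-1)}e^{-s})$. This proves (14).

The integral $\int_0^1xe^{sx}dx$ is $O(s^{-2})$ as $s\to-\infty$ and $O(e^s/s)$ as $s\to+\infty$. Thus $\int_0^1x\,n_\alpha(x)\,dx<\infty$, and the subordinator exists.

Secondly, we compare its exponent $\Phi$ with $\varphi$. For $z\in\mathbb H$, Fubini's theorem and (12) give

$$\Phi(z)=\int_{\mathbb R}\left(\frac{e^s-1}s-\frac{e^{s-z}-1}{s-z}\right)\mu(ds)=\varphi(z)-m-e^{-z}\int_{\mathbb R}\frac{e^s\,\mu(ds)}{s-z},$$

where $m=a-\int\{(e^s-1)/s+s/(1+s^2)\}\,\mu(ds)$ is real and finite. If $\operatorname{Im}z\ge1$, then $1+|s|\le(2+|z|)|s-z|$. By (14),

$$\varphi(z)=\Phi(z)+m+O(|z|e^{-\operatorname{Re}z}),\qquad\operatorname{Im}z\ge1. \tag{15}$$

In particular, $\Phi(x+i)\sim cx^\gamma$ as $x\to+\infty$. As $\Phi'$ is bounded on the right half-plane, (8) holds.

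Thirdly, we identify the passage law. The function $H(u)=G(u+m)-G_D(u)$ is entire of order at most $1/\gamma$. By Lemma 3.2(b), it is $O(|u|)$ for $|\arg u|\ge\pi\gamma$.

Let $u\to\infty$ on the ray $\arg u=\pi\gamma/4$, and put $z=\psi(u)$, so that $\arg z\to\pi/4$. By (15), the point $w_1=\{(u+m)/c\}^{1/\gamma}$ satisfies $w_1-w(z)=O(|z|^2e^{-\operatorname{Re}z})$. Then (7) gives

$$F(u+m)=e^{\ell(w_1)}=\mathcal E(z)\{1+O(|z|^2e^{-\operatorname{Re}z})\}=\mathcal E(z)+O(|z|).$$

The argument of $\omega(u+m)$ tends to $-7\pi\gamma/4$. So (6) and Lemma 3.2(b) give $G(u+m)=F(u+m)+O(|u|)$. Together with (9), this shows that $H(u)=O(|u|^{1/\gamma})$ on the ray, and hence on its conjugate.

These two rays divide $|\arg u|\le\pi\gamma$ into three sectors, each of opening less than $\pi\gamma$. By (PL), $H$ is a polynomial. Since $H'(u)\to0$ as $u\to-\infty$, we have $H'=0$. Uniqueness of Laplace transforms, with monotonicity in $t$, now yields

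$$\Pr(D_t\le1)=e^{mt-t^\alpha},\qquad t>0.$$

Finally, $\nu([1,\infty))=0$, so (3) gives $\Pr(D_t>1)=o(t)$. This forces $m=0$. □

### 3.5. *Characterization*

We can now state the main result.

**Theorem 3.2.** *Let $\tau,\lambda,\alpha>0$. A subordinator satisfying (1) exists if and only if $1\le\alpha\le2$.*

*(a) For $\alpha=1$, the solutions are those with $d=0$, $\nu((0,\tau])=0$ and $\bar\nu(\tau)=\lambda$.*

*(b) For $1<\alpha\le2$, the solution is unique in law. It has $d=0$ and*

$$\nu(dx)=\lambda^{1/\alpha}\,\tau^{-1}n_\alpha(x/\tau)\,\mathbf 1_{(0,\tau)}(x)\,dx,$$

*where $n_\alpha$ is the strictly positive function (13). The measure $\nu$ is infinite.*

*Proof.* If $\alpha<1$, letting $t\to\infty$ in (2) gives $\Phi=0$, which contradicts (1). If $\alpha=1$, the same argument gives $\Phi\le1$, so $D$ is a compound Poisson process of rate at most one. Then $\Pr(D_t>1)=t\bar\nu(1)+O(t^2)$, which forces $\bar\nu(1)=1$. This proves (a), the converse being immediate.

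Proposition 3.1 excludes $\alpha>2$, and Proposition 3.2 gives existence in (b). By Theorem 3.1, any other solution has zero drift and the same tail $\bar\nu$ on $(0,1)$. This tail tends to zero at $1$, so the two Lévy measures coincide. They are infinite by (8). □

**Example 3.1.** For the Rayleigh law $\alpha=2$, formula (6) gives $F'(u)=\sqrt\pi\,e^{u^2/4}$ and $F(0)=-i\pi$. The equation defining $\varphi$ becomes

$$\sqrt\pi\int_0^{\varphi(z)}e^{v^2/4}\,dv=\operatorname{Ei}(z).$$

By (8) and Karamata's Tauberian theorem, $\bar\nu(x)\sim2(\pi x)^{-1/2}$ as $x\to0$. The small jumps thus behave like those of an inverse Gaussian process.

## 4. Illustrations

In this section, the results are applied to two features of the SDAM: it uses many thresholds, and its data are recorded at discrete ages.

### 4.1. *Study With Respect to the Threshold*

**Corollary 4.1.** *Let $D$ be a subordinator and $0<\tau_1<\tau_2$. If $T_{\tau_1}$ and $T_{\tau_2}$ are both Weibull, with any parameters, then they are exponential and almost surely equal.*

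*Proof.* If one shape exceeds one, then $\nu$ is infinite, so both shapes exceed one. By Theorem 3.2(b), both thresholds then equal the supremum of the support of $\nu$, which is impossible. Hence both shapes equal one. By Theorem 3.2(a), the first jump passes both thresholds. □

Powers of Weibull variables are Weibull, so for $D_{t^q}$, $q>0$, two Weibull ages must also be equal. For an arbitrary clock, which includes the nonstationary gamma process, a similar conclusion holds when the assumption is made on an interval of thresholds.

**Proposition 4.1.** *Let $D$ be a subordinator and $\Lambda$ an increasing bijection of $[0,\infty)$. If $D_{\Lambda(t)}$ has a Weibull passage age at every threshold in $(0,\tau_0)$, then $d=0$ and $\nu((0,\tau_0))=0$. All these ages are then equal.*

*Proof.* With $g=\Lambda^{-1}$, the assumption reads

$$-\log\Pr(D_s\le x)=\lambda(x)\,g(s)^{\alpha(x)},\qquad0<x<\tau_0,\ s>0.$$

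The right side is finite and positive, so $d=0$ and $\nu\ne0$. Let $b$ be the smaller of $\tau_0$ and the supremum of the support of $\nu$.

By (3), the right side is equivalent to $s\bar\nu(x)$ as $s\to0$, for each $x<b$ that is not an atom of $\nu$. Thus $\alpha(x)$ and $\lambda(x)/\bar\nu(x)$ are constant over such $x$. By right-continuity, there is a function $h$ with $h(s)\sim s$ at zero such that

$$-\log\Pr(D_s\le x)=h(s)\,\bar\nu(x),\qquad0<x<b.$$

Let $K=\liminf_{x\to0}\bar\nu(x/2)/\bar\nu(x)$. The event $\{D_s\le x\}$ allows at most one jump larger than $x/2$, so

$$h(s)\bar\nu(x)\ge s\bar\nu(x/2)-\log\{1+s\bar\nu(x/2)\}.$$

If $K>1$, then $\bar\nu(0+)=\infty$ and we obtain $h(s)\ge Ks$, contradicting $h(s)\sim s$. Hence $K=1$.

The inequality $\Pr(D_{2s}\le x)\ge\Pr(D_s\le x/2)^2$ now gives $h(2s)\le2h(s)$, and iteration gives $h(s)\le s$. On the other hand, $\Pr(D_s\le x)<e^{-s\bar\nu(x)}$ whenever $\nu((0,x])>0$. Therefore $\nu((0,b))=0$.

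If $b<\tau_0$, then $\nu$ is a point mass at $b$, of weight $r$ say. Comparing the thresholds $b/2$ and $b$ would make $rs-\log(1+rs)$ a constant multiple of a power of $s$, which it is not. □

**Remark 4.1.** Independence of increments alone does not prevent Weibull ages. Let $V$ be the reciprocal of a standard exponential variable. Its law is self-decomposable, as are all Fréchet laws (Bosch and Simon, 2013). By Sato (1999, Theorem 16.1), for each $\alpha>0$ there is a nondecreasing process with independent increments and marginals distributed as $t^\alpha V$. It satisfies (1) at every threshold, with $\lambda=1/\tau$.

### 4.2. *Study With Discrete Ages*

Suppose that inspections take place at ages $j\delta$, $j\in\mathbb N$. Then (1) becomes the discrete Weibull law of Nakagawa and Osaki (1975). Let $S_j=\xi_1+\dots+\xi_j$ have independent, identically distributed, nonnegative steps, and define the best attainable error

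$$e(\delta)=\inf\,\sup_{j\in\mathbb N}\left|\Pr(S_j\le\tau)-e^{-\lambda(j\delta)^\alpha}\right|,$$

where the infimum is over all laws of $\xi_1$.

**Corollary 4.2.** *If $1\le\alpha\le2$, an exact fit exists for every $\delta>0$. Otherwise, $\liminf_{\delta\to0}e(\delta)>0$.*

*Proof.* For the first claim, take $S_j=D_{j\delta}$ in Theorem 3.2.

For the second, take $\tau=\lambda=1$, and suppose that the error tends to zero along a sequence of walks with $\delta\to0$. We may replace each step by $\min(\xi_j,2)$. With $N=\lfloor1/\delta\rfloor$,

$$N\,\mathbb E(1-e^{-\xi_1})\le-\log\mathbb E(e^{-S_N})\le1-\log\Pr(S_N\le1)=O(1).$$

So the measures $\delta^{-1}(1-e^{-x})\Pr(\xi_1\in dx)$ on $[0,2]$ converge weakly along a subsequence. Along it, $\delta^{-1}\mathbb E(1-e^{-z\xi_1})$ converges to the Laplace exponent of a subordinator $D$, any limiting mass at zero giving the drift. Thus $S_{\lfloor t/\delta\rfloor}$ converges in law to $D_t$, and

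$$\Pr(D_t<1)\le e^{-t^\alpha}\le\Pr(D_t\le1),\qquad t>0.$$

If $\alpha<1$, the right inequality and (2) give $D=0$, which violates the left one.

If $\alpha>2$, the right inequality gives $d=0$. The left one then shows that $\nu$ is infinite, since otherwise $\Pr(D_t=0)$ would decay at most exponentially. Hence $D_t$ has no atoms and (1) holds, contradicting Proposition 3.1. □

Every subordinator can be sampled on a fine grid. Consequently, a Weibull law with shape outside $[1,2]$ lies at a positive Kolmogorov distance from the whole set of subordinator passage laws.

## 5. Discussion

This article compared the Weibull assumption of the SDAM with damage that accumulates by stationary independent increments. At one threshold, the two are compatible exactly for shapes in $[1,2]$. The upper limit is not detected by the classical ageing properties, since every shape above one has an increasing hazard rate. At two thresholds, they are compatible only when a single jump passes both.

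Weibull laws at all the thresholds of the SDAM therefore carry an assumption about the mechanism of gradual cracking: its increments must be dependent or nonstationary. Persistent differences between sections are one source of dependence. They appear in Senga Kiessé et al. (2014) both as random effects and as the rule that sections keep their ranks.

The results concern the laws themselves, and do not say how many sections are needed to distinguish the models in practice. The gap in Corollary 4.2 is obtained by compactness, and its size is not computed. Whether shapes above two can be fitted exactly on a coarse inspection grid is also left open.
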